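# Sharp Step-Size Exponents for Projected Push-Sum Gradient Descent-Ascent with Conflicting Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected push-sum gradient descent-ascent is known to converge for a strongly convex total cost if the agents' private constraints are compatible and each agent knows a compact set containing its optimal multipliers. We determine how far these requirements can be removed. We let the multipliers range over the nonnegative orthant, use step-sizes $c/(t+1)^\gamma$, and ask for convergence to the cheapest point of least constraint violation. For every fixed, strongly connected network we find the critical exponent $\gamma$. It is $1/2$ for feasible problems, without any constraint qualification, and $2/3$ for general problems. If the solution is interior to the global constraint set and the constraint gradients are $\beta$-Hölder, it is $(2+\beta)/(3+2\beta)$, unless the network averages exactly in one round, in which case it is $2/(3+\beta)$. For Lipschitz gradients, imperfect averaging thus raises the exponent from $1/2$ to $3/5$. For affine constraints and an interior solution it is $1/2$, which covers economic dispatch with excess demand.

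## I. Introduction

Suppose that networked agents minimize the sum of their costs, subject to one global constraint set and to local constraints known only to their owners. Zimmermann, Tatarenko, Willert and Adamy [1] solve such problems on directed graphs by projecting onto the global set and attaching private multipliers to the local constraints. Their theorem covers all step-sizes of order $t^{-\gamma}$ with $1/2<\gamma\le1$. It assumes that the problem is feasible, that optimal multipliers exist, and that each agent has a compact set containing its own. These conditions concern all constraints jointly, so an agent cannot verify them from its own data. In economic dispatch, they fail as soon as demand exceeds the sum of the private capacities.

Multiplier bounds are usually derived from a Slater point [2], [3]. The decentralized method in [4] is also analyzed in the presence of a saddle point. For infeasible problems, the closest results concern the centralized augmented Lagrangian method. It approaches the cheapest point of least violation, as shown for quadratic programs in [5] and for convex programs in [6] and, most generally, by Andrews, Carpentier and Taylor [7]. That method solves a subproblem in each iteration. For primal-dual steps on linear programs, the growth of the iterates is used in [8] to detect infeasibility.

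With a single gradient step and a single communication round per iteration, a further difficulty arises. Conflicting constraints make the multipliers grow like $t^{1-\gamma}$, which holds the agents about $t^{1-2\gamma}$ apart. We show that curvature can turn this disagreement into a force of order $t^{3-5\gamma}$ along the set of least violation. The agents then reach consensus, but the force overrides their costs.

Our first contribution is a family of counterexamples based on this effect. Our second is a matching convergence theorem. Together they give the following critical exponents for convex differentiable data, a strongly convex total cost, a compact global set and a fixed communication matrix $P$. "Interior" means that the solution lies in the relative interior of the global set.

| Problem class | $\operatorname{rank}P\ge2$ | $\operatorname{rank}P=1$ |
|---|---|---|
| feasible | $1/2$ | $1/2$ |
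| interior, affine local constraints | $1/2$ | $1/2$ |
| interior, $\beta$-Hölder constraint gradients | $\frac{2+\beta}{3+2\beta}$ | $\frac{2}{3+\beta}$ |
| all problems, or all with affine local constraints | $2/3$ | $2/3$ |

For $\gamma\le1$ above the listed value, the primal iterates converge to the solution of every problem in the class. For $\gamma$ below it, they fail on some problem in the class. The exponent $0.6$, selected by grid search in [1], is exactly critical for Lipschitz gradients and $\operatorname{rank}P\ge2$, and it belongs to the failing range.

The convergence proof uses a moving comparison point, an idea from the last-iterate analyses [9], [10], and a Moreau-type envelope as potential, as in [11]. The drift in our examples resembles the drift of noisy gradient descent towards flat minima [12].

Section II fixes notation, and Section III states the problem and the algorithm. Section IV proves the lower bounds and Section V the matching convergence results. Section VI treats economic dispatch, and Section VII concludes.

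## II. Notation and Graphs

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal X}$ for projection onto $\mathcal X$, and $[\cdot]_+$ for the componentwise positive part. The letter $C$ denotes constants independent of time, which may change from line to line.

**Assumption 1.** There are $n\ge2$ agents on a fixed, strongly connected directed graph. Its weight matrix $P$ is column-stochastic and has a positive diagonal.

Let $y[0]=\mathbf1$, $y[t+1]=Py[t]$ and $Q_{ij}[t]=P_{ij}y_j[t]/y_i[t+1]$. Then $Q[t]$ is row-stochastic and $\sum_iy_i[t]=n$. Moreover,
$$\Phi(t,s):=Q[t]\cdots Q[s]=\operatorname{diag}(y[t+1])^{-1}P^{t+1-s}\operatorname{diag}(y[s]).$$
As in [1], [13], the Perron–Frobenius theorem gives a $\lambda\in(0,1)$ such that
$$\inf_{i,t}y_i[t]>0,\qquad |\Phi(t,s)_{ij}-\Phi(t,s)_{kj}|\le C\lambda^{t-s}.\tag{1}$$

## III. Gradient Descent-Ascent without Multiplier Bounds

### A. Problem formulation

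The problem is to minimize $F=\sum_iF_i$ over $\mathcal X\subset\mathbb R^d$, subject to vector-valued local constraints $g_i(x)\le0$. We stack these as $g=(g_1,\dots,g_n)$.

**Assumption 2.** $\mathcal X$ is nonempty, compact and convex. All $F_i$ and all components of $g$ are convex and differentiable on an open convex neighborhood of $\mathcal X$. The sum $F$ is $\sigma$-strongly convex on $\mathcal X$.

In particular, all gradients are continuous and bounded on $\mathcal X$. Let $v$ be the element of least norm in the closed convex set $\{u:u\ge g(x)\text{ for some }x\in\mathcal X\}$. Then $v\ge0$, and the projection inequality gives
$$h(x):=\langle v,g(x)-v\rangle\ge0\quad\text{on }\mathcal X.\tag{2}$$
The set $\mathcal K=\{x\in\mathcal X:g(x)\le v\}$ consists of the minimizers of $\|[g(x)]_+\|$. Our target is
$$x^*=\arg\min_{\mathcal K}F,\qquad F^*=F(x^*).$$
Since $g(x^*)\le v$, inequality (2) gives $\langle v_i,g_i(x^*)-v_i\rangle=0$ for all $i$.

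We call a problem

- *feasible* if $v=0$, in which case $x^*$ is its ordinary solution;
- *interior* if $x^*$ lies in the relative interior of $\mathcal X$;
- *affine* if $g$ is affine;
- *$\beta$-smooth*, for $0<\beta\le1$, if $\nabla g$ is $\beta$-Hölder continuous on a neighborhood of $\mathcal X$.

### B. The algorithm

We use the updates of [1], with each compact multiplier set replaced by the orthant:
$$\begin{aligned}
z_i[t]&=\textstyle\sum_jQ_{ij}[t]x_j[t],\\
u_i[t]&=\nabla F_i(z_i[t])+\nabla g_i(z_i[t])^T\mu_i[t],\\
x_i[t+1]&=\Pi_{\mathcal X}\big(z_i[t]-\alpha_tu_i[t]/y_i[t+1]\big),\\
\mu_i[t+1]&=\big[\mu_i[t]+\alpha_tg_i(z_i[t])\big]_+.
\end{aligned}\tag{3}$$
An initial state consists of $x_i[0]\in\mathcal X$ and $\mu_i[0]\ge0$. A run *succeeds* if $x_i[t]\to x^*$ for all $i$, and *fails* otherwise.

**Assumption 3.** $\alpha_t=c/(t+1)^\gamma$ with $c>0$ and $0<\gamma\le1$.

Assumptions 1–3 hold throughout. Define
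$$S_t=1+\sum_{s<t}\alpha_s,\quad \varepsilon_t=\alpha_tS_t,\quad m_t=1+\max_{s\le t}\|\mu[s]\|,\quad \bar x[t]=\frac1n\sum_iy_i[t]x_i[t].$$
Then $S_t\sim ct^{1-\gamma}/(1-\gamma)$ for $\gamma<1$, and $S_t\sim c\ln t$ for $\gamma=1$. Thus $\varepsilon_t\to0$ exactly when $\gamma>1/2$. Also $m_t\le\|\mu[0]\|+CS_t$.

The projection step can be written as
$$x_i[t+1]=z_i[t]-\frac{\alpha_tu_i[t]+N_i[t]}{y_i[t+1]},$$
where $N_i[t]$ is an outer normal to $\mathcal X$ at $x_i[t+1]$ and $\|N_i[t]\|\le\alpha_t\|u_i[t]\|$. Column-stochasticity gives
$$n\bar x[t+1]=n\bar x[t]-\sum_i(\alpha_tu_i[t]+N_i[t]).\tag{4}$$

**Remark 1.** Compact multiplier sets cannot handle all feasible problems. Take $\mathcal X=[-1,1]$, $F_i=(x-1)^2/2$ and $g_i=x^2$, so that $x^*=0$. If a run with bounded multipliers succeeded, (4) would give $\bar x[t+1]-\bar x[t]=\alpha_t(1+o(1))$, which is impossible.

**Lemma 1.** *All the points $x_i[t]$, $z_i[t]$, $x_i[t+1]$, $\bar x[t]$ and $\bar x[t+1]$ are within $C\alpha_tm_t=O(\varepsilon_t)$ of each other. If $\operatorname{rank}P=1$, then $z_i[t]=\bar x[t]$.*

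*Proof.* We have $\|x_i[s+1]-z_i[s]\|\le C\alpha_sm_s$. Unrolling (3) and using (1),
$$\|x_i[t]-x_k[t]\|\le C\lambda^t+C\sum_{s<t}\lambda^{t-s}\alpha_sm_s\le C\alpha_tm_t,$$
because $\alpha_s\le(1+t-s)\alpha_t$. The first claim follows by taking convex combinations. If $P$ has rank one, its columns coincide, so $Q_{ij}[t]=y_j[t]/n$. ∎

## IV. Lower Bounds on the Step-Size Exponent

Write $x=(x',x'')$ and set
$$\varphi(x)=\frac{|x'|^{1+\beta}}{(x'')^{\beta}}.$$
This is the perspective of $|x'|^{1+\beta}$ and is therefore convex for $x''>0$. Its partial derivatives are $(1+\beta)\operatorname{sign}(x')|x'/x''|^\beta$ and $-\beta|x'/x''|^{1+\beta}$.

For $0<\kappa\le1$ and $e\in\{0,\pm1\}^n$ with $\sum_ie_i=0$, consider
$$\mathcal X=[-\tfrac12,\tfrac12]\times[1,3],\quad F_i=\tfrac\kappa2\|x-(0,2)\|^2,\quad g_i=1+e_ix'+\varphi(x).\tag{5}$$
Since $\sum_ig_i=n(1+\varphi)$, we have $\mathcal K=\{0\}\times[1,3]$ and $x^*=(0,2)$. The problem is interior and $\beta$-smooth. Also $g_i\ge1/2$ on $\mathcal X$, so $\mu_i[t]\ge\mu_i[0]+(S_t-1)/2$.

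A displacement in $x'$ of either sign pushes $x''$ upwards. The next lemma quantifies this.

**Lemma 2.** *Let $\gamma>1/2$. Suppose that a run on (5) satisfies, for all large $t$,*
$$\max_{s\in\{t,t+1\}}\max_i\,S_t|z_i'[s]|^{1+\beta}\ge162\,n\kappa/\beta.\tag{6}$$
*Then $x_i''[t]\to3$ for all $i$.*

*Proof.* Projection onto the box clips each coordinate separately. For large $t$ we have $\mu_i[t+1]\ge\mu_i[t]\ge S_t/3$. Also $\alpha_{t+1}\ge\alpha_t/2$ and $(z_i'')^{1+\beta}\le9$. If no agent is clipped at $x''=3$ in steps $t$ and $t+1$, then (4) and (6) give
$$n(\bar x''[t+2]-\bar x''[t])\ge\frac{\alpha_t\beta}{54}\cdot\frac{162n\kappa}{\beta}-2n\kappa\alpha_t=n\kappa\alpha_t.$$
Otherwise $\bar x''[t+2]\ge3-C\varepsilon_t$ by Lemma 1. Hence $d_t=3-\bar x''[t]\ge0$ satisfies
$$d_{t+2}\le\max\{d_t-\kappa\alpha_t,\,C\varepsilon_t\}.$$
The step-sizes have infinite sum along each parity, and $\varepsilon_t\to0$. Thus $d_t\to0$, and Lemma 1 finishes the proof. ∎

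**Theorem 1.** *Fix any $P$ satisfying Assumption 1, any $c>0$ and any $\beta\in(0,1]$.*

*a) If $\gamma\le1/2$, some feasible problem has a failing run, and on some interior affine problem every run fails.*

*b) If $\operatorname{rank}P\ge2$ and $\frac12<\gamma\le\frac{2+\beta}{3+2\beta}$, there are $e$ and $\kappa$ such that every run on (5) has $x_i''[t]\to3$ and hence fails.*

*c) If $\operatorname{rank}P=1$ and $\frac12<\gamma<\frac2{3+\beta}$, some run on (5) with $e=0$ and $\kappa=1$ has $x_i''[t]\to3$.*

*d) If $\frac12<\gamma<\frac23$, every run fails on some affine problem.*

*Proof.* **Part a).** Let $\mathcal X=[-1,1]$. For the feasible problem take $F_i=(x-1)^2/2$ and $g_i=k(x^2-\frac12)$ with $k=2\sqrt n/c$. Start from $x_i[0]=1$ and $\mu_i[0]=0$, so that $x_i[1]=1$.

As long as the agents have shared an endpoint of $\mathcal X$ at all times up to $t\ge1$, we have $\alpha_t\mu_i[t]\ge kt\alpha_t^2/2\ge kc^2/4$. Each agent then steps towards the other endpoint by at least $2k\alpha_t\mu_i[t]/n\ge2$. By induction, the agents alternate between $1$ and $-1$ forever.

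For the affine problem take $F_i=x^2/2$, $g_1=1+x$, $g_2=1-x$ and $g_i=-1$ otherwise. Then $x^*=0$. In a successful run, $\mu_1[t]/S_t\to1$, so agent 1 eventually steps to the left by at least $\varepsilon_t/(2n)$. As $\liminf\varepsilon_t>0$, this contradicts $x_1[t]\to0$.

**Part b).** Choose two different columns $P_j,P_k$ of $P$. Both sum to one, so they are linearly independent. Hence there is $c_1>0$ with
$$\|\mu_jP_j-\mu_kP_k\|_1\ge c_1(\mu_j+\mu_k)\qquad\text{for all }\mu_j,\mu_k\ge0.$$
Set $e_j=1$, $e_k=-1$ and $e_i=0$ otherwise. We claim that, for large $t$,
$$\max_{s\in\{t,t+1\}}\max_i|z_i'[s]|\ge c_1\varepsilon_t/(8n).\tag{7}$$

Suppose (7) fails for arbitrarily large $t$. At such times the first coordinate is not clipped, and $u_i'[t]=e_i\mu_i[t]+o(S_t)$. The vector with entries $\zeta_i[t]=y_i[t+1]z_i'[t]$ satisfies $\zeta[t+1]=P(\zeta[t]-\alpha_tu'[t])$. Therefore
$$\|\zeta[t]\|_1+\|\zeta[t+1]\|_1\ge c_1\alpha_t(S_t-1)-o(\varepsilon_t).$$
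But the failure of (7) bounds the left side by $c_1\varepsilon_t/4$. This contradiction proves (7).

Now $S_t\varepsilon_t^{1+\beta}$ is asymptotic to a positive constant times $t^{2+\beta-\gamma(3+2\beta)}$. If the exponent is positive, (6) holds with $\kappa=1$. If it is zero, (6) holds for a small $\kappa$ depending only on $P$, $c$ and $\beta$. Lemma 2 applies in both cases.

**Part c).** Here $\beta<1$ and $z_i=\bar x$. Start from $\mu_i[0]=1$ and $x_i[0]=(x_0',2)$. Define
$$r_t=\Big(\frac{(1+\beta)\alpha_t\sum_i\mu_i[t]}{n\,(\bar x''[t])^\beta}\Big)^{1/(1-\beta)},\qquad w_t=\frac{|\bar x'[t]|}{r_t}.$$
Uniformly in $x_0'$, the number $r_t$ has order $\varepsilon_t^{1/(1-\beta)}$, and $r_t/r_{t+1}\to1$ by Lemma 1. If $0<w_t<1$ and the first coordinate is not clipped, (4) gives
$$w_{t+1}=\frac{r_t}{r_{t+1}}\big(w_t^\beta-w_t+\alpha_tw_t\big).\tag{8}$$
On $I=(0,1-\beta/2]$ we have $2\min\{w,w_*\}\le w^\beta-w\le1-\beta$ for some $w_*>0$. So there is a time $t_1$, independent of $x_0'$, after which $w_t\in I$ implies that the first coordinate is not clipped and that
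$$w_{t+1}\in I,\qquad w_{t+1}\ge\tfrac43\min\{w_t,w_*\}.$$

Choose $x_0'\ne0$ so small that the first coordinate is never clipped before $t_1$ and $w_t\in I$ for $t\le t_1$. This is possible because each of these finitely many steps (8) maps small positive values to small positive values. Then $w_t\ge w_*$ eventually.

Finally, $S_tr_t^{1+\beta}$ has order $(\alpha_t^{1+\beta}S_t^2)^{1/(1-\beta)}$, which tends to infinity for $\gamma<2/(3+\beta)$. Lemma 2 applies.

**Part d).** Choose the exponent $\beta$ in $\varphi$ so small that $\gamma<\frac{2+\beta}{3+2\beta}$. We move the curvature into the global set:
$$\mathcal X=\{(x',x'',x'''):|x'|\le\tfrac12,\ 1\le x''\le3,\ \varphi(x',x'')\le x'''\le1\}.$$
Let $F_i=\frac12\|x-(0,2,0)\|^2$ and $g_i=1+e_ix'+x'''$ with $e=(1,-1,0,\dots,0)$. As for (5), we find $x^*=(0,2,0)$.

Suppose a run succeeds. Then $\mu_i[t]/S_t\to1$. Eventually the only constraint of $\mathcal X$ that can be active is $\psi(x):=x'''-\varphi(x',x'')\ge0$. Thus $N_i[t]=-\pi_i[t]\nabla\psi(x_i[t+1])$, where $\pi_i[t]\ge0$ vanishes unless $\psi(x_i[t+1])=0$.

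Since $\nabla\psi$ is continuous and $\nabla\psi(x^*)=(0,0,1)$, Lemma 1 gives
$$\psi(x_i[t+1])=\sum_jQ_{ij}[t]\psi(x_j[t])+\frac{\pi_i[t]-\varepsilon_t}{y_i[t+1]}+o(\varepsilon_t).\tag{9}$$
For large $t$, the left side is therefore either zero or at most $\max_j\psi(x_j[t])-\varepsilon_t/(2n)$. As $\sum_t\varepsilon_t=\infty$, all $\psi(x_i[t])$ vanish from some time on. Then (9) yields $\pi_i[t]=\varepsilon_t(1+o(1))$.

Put $\zeta_i[t]=y_i[t]x_i'[t]$. We obtain $\zeta[t+1]=P\zeta[t]-\varepsilon_te+o(\varepsilon_t)$. So $\max_i|x_i'|\ge\varepsilon_t/(2n)$ at time $t$ or $t+1$. The second coordinate of (4) reads
$$n(\bar x''[t+1]-\bar x''[t])=\beta\sum_i\pi_i[t]\Big|\frac{x_i'[t+1]}{x_i''[t+1]}\Big|^{1+\beta}+o(\alpha_t).$$
Over two steps, $\bar x''$ thus increases by at least $\varepsilon_t^{2+\beta}/C-o(\alpha_t)$. This eventually exceeds $\alpha_t$, because $S_t\varepsilon_t^{1+\beta}\to\infty$. Hence $\bar x''$ is unbounded, a contradiction. ∎

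## V. Convergence above the Critical Exponents

Projection onto $\mathcal X$ factors through projection onto its affine hull. We may therefore restrict all functions to that hull and assume that $\mathcal X$ has nonempty interior.

There may be no saddle point to compare with, so we first construct a substitute. For $\nu\ge0$ let
$$\mathcal L(x,\nu)=F(x)+\langle\nu,g(x)-v\rangle,\qquad x_\nu=\arg\min_{\mathcal X}\mathcal L(\cdot,\nu),$$
$$\Gamma_\nu(x)=\mathcal L(x,\nu)-\mathcal L(x_\nu,\nu),\quad \Delta(\nu)=F^*-\mathcal L(x_\nu,\nu),\quad H(\nu)=h(x_\nu).$$
Strong convexity and $\mathcal L(x^*,\nu)\le F^*$ give
$$\Gamma_\nu(x)\ge\tfrac\sigma2\|x-x_\nu\|^2\ \text{ on }\mathcal X,\qquad \Delta(\nu)\ge\Gamma_\nu(x^*).\tag{10}$$
Let $G>0$ be a Lipschitz constant of $g$ on $\mathcal X$, and set
$$L=\frac G\sigma,\qquad\theta=\frac\sigma{4G^2},\qquad \xi(\nu)=\frac1\theta\int_0^\theta x_{\nu+sv}\,ds.$$

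**Lemma 3.** *We have $\inf_{\nu\ge0}\Delta(\nu)=0$, and $x_\nu$ and $\xi(\nu)$ are $L$-Lipschitz in $\nu$. For $\nu\ge0$ and $\alpha\ge0$:*

*a) $\Delta(\nu+\alpha v)\le\min\{\Delta(\nu),\ \Delta(\nu)-\alpha H(\nu)+C\alpha^2\}$ and $\sigma\|\xi(\nu)-x^*\|^2\le2\Delta(\nu)$.*

*b) $\sigma\|\xi(\nu)-x_\nu\|^2\le2\Gamma_\nu(\xi(\nu))\le\theta H(\nu)$.*

*c) $\|\xi(\nu+\alpha v)-\xi(\nu)\|\le\alpha\sqrt{H(\nu)/(\theta\sigma)}$.*

*Proof.* The function $\mathcal L$ is continuous and convex-concave, and $\mathcal X$ is compact. The minimax theorem [14] gives $\sup_\nu\min_x\mathcal L=\min_x\sup_\nu\mathcal L=F^*$. Adding two instances of (10) gives
$$\sigma\|x_\nu-x_\omega\|^2\le\langle\omega-\nu,g(x_\nu)-g(x_\omega)\rangle,\tag{11}$$
which implies the Lipschitz bounds.

Part a): Since $\mathcal L(x,\nu+\alpha v)=\mathcal L(x,\nu)+\alpha h(x)$, we have $\Delta(\nu+\alpha v)\le\Delta(\nu)-\alpha H(\nu+\alpha v)$. The first claim follows because $H$ is nonnegative and Lipschitz. The second follows by applying (10) to each $\nu+sv$ and averaging.

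Part b): By (2),
$$\mathcal L(x_{\nu+sv},\nu)\le\mathcal L(x_{\nu+sv},\nu+sv)\le\mathcal L(x_\nu,\nu)+sH(\nu).$$
Average over $s\in[0,\theta]$, and use convexity and (10).

Part c): By (11), $H$ is nonincreasing in direction $v$, and $\sigma\|x_{\nu+(s+\theta)v}-x_{\nu+sv}\|^2\le\theta H(\nu)$ for $s\ge0$. The difference to be bounded equals $\theta^{-1}\int_0^\alpha(x_{\nu+(s+\theta)v}-x_{\nu+sv})\,ds$. ∎

From now on, quantities without a time index refer to time $t$. Let
$$D_t(\xi,\nu)=n\|\bar x[t]-\xi\|^2+\|\mu[t]-\nu\|^2,$$
and let $\rho(\xi)$ be the distance from $\xi$ to the boundary of $\mathcal X$.

**Lemma 4.** *For $\xi\in\mathcal X$, $\nu\ge0$ and $U=\sum_iu_i$,*
$$\begin{aligned}D_{t+1}(\xi,\nu+\alpha v)\le{}&D_t(\xi,\nu)-2\alpha\langle U,\bar x-\xi\rangle+2\alpha\sum_i\langle\mu_i-\nu_i,g_i(z_i)-v_i\rangle\\&+C\alpha^2(1+\|U\|^2)+R,\end{aligned}\tag{12}$$
*where $R\le C\alpha^2m_t^2$, and $R=0$ if $\rho(\xi)\ge C\varepsilon_t$.*

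*Proof.* By (4),
$$n\|\bar x[t+1]-\xi\|^2\le n\|\bar x-\xi-\tfrac\alpha nU\|^2-2\sum_i\langle N_i,\bar x[t+1]-\xi\rangle.$$
The ball of radius $\rho(\xi)$ about $\xi$ lies in $\mathcal X$, so $\langle N_i,x_i[t+1]-\xi\rangle\ge\rho(\xi)\|N_i\|$. By Lemma 1, the last term above is at most
$$R=2\sum_i\|N_i\|\,[C\alpha m_t-\rho(\xi)]_+.$$
Add the inequalities $\|\mu_i[t+1]-\nu_i-\alpha v_i\|^2\le\|\mu_i-\nu_i+\alpha(g_i(z_i)-v_i)\|^2$ and expand. ∎

We treat the following cases together. The number $B_t$ will bound gradients, and $\delta_t$ will bound $\|z_i-\bar x\|$ up to a constant.

| Case | $B_t$ | $\delta_t$ | Range |
|---|---|---|---|
| (F) feasible | $\sqrt{S_t}$ | $\alpha_t\sqrt{S_t}$ | $\gamma>\frac12$ |
| (G) general | $S_t$ | $\varepsilon_t$ | $\gamma>\frac23$ |
| (H) interior, $\beta$-smooth, $\operatorname{rank}P\ge2$ | $S_t^{1/(1+\beta)}$ | $\varepsilon_t$ | $\gamma>\frac{2+\beta}{3+2\beta}$ |
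| (H) interior, $\beta$-smooth, $\operatorname{rank}P=1$ | $S_t^{1/(1+\beta)}$ | $0$ | $\gamma>\frac2{3+\beta}$ |

In each range, $\eta_t:=\delta_tB_t+\alpha_tB_t^2$ is $O(t^{-p})$ for some $p>0$. Also $B_t^2\ge S_t$, so $\alpha_t\le\varepsilon_t\le\eta_t$.

In case (H), the largest parts of the local gradients cancel. Put $a_i=\nabla g_i(x^*)^Tv_i$. Then $\sum_ia_i=0$, because the interior point $x^*$ minimizes $h$. In cases (F) and (G), put $a_i=0$. Define
$$\ell_i(x,\nu)=F_i(x)+\langle\nu_i,g_i(x)-v_i\rangle-S_t\langle a_i,x-x^*\rangle.$$
Then $\sum_i\ell_i=\mathcal L$ and $U=\sum_i\nabla\ell_i(z_i,\mu)$. With $J=\sum_i\|\nabla\ell_i(z_i,\mu)\|$, convexity turns (12) into
$$\begin{aligned}D_{t+1}(\xi,\nu+\alpha v)\le{}& D_t(\xi,\nu)-2\alpha\Big(\sum_i\ell_i(z_i,\nu)-\mathcal L(\xi,\mu)\Big)\\&+2\alpha J\max_i\|z_i-\bar x\|+C\alpha^2(1+J^2)+R.\end{aligned}\tag{13}$$

In case (H) we also use the convex functions $h_i(x)=\langle v_i,g_i(x)-v_i\rangle-\langle a_i,x-x^*\rangle$. Their values and gradients vanish at $x^*$, and
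$$\|\nabla\ell_i(x,\nu)\|\le C(1+\|\nu-S_tv\|)+S_t\|\nabla h_i(x)\|.\tag{14}$$
The Bregman divergences $\mathcal B_i(x,\tilde x)=h_i(x)-h_i(\tilde x)-\langle\nabla h_i(\tilde x),x-\tilde x\rangle$ satisfy the standard bound
$$\|\nabla h_i(x)-\nabla h_i(\tilde x)\|\le C\,\mathcal B_i(x,\tilde x)^{\beta/(1+\beta)}\qquad(x,\tilde x\in\mathcal X).\tag{15}$$
To see this, call the left side $k$ and let $\Lambda$ be a Hölder constant. Take a steepest descent step of length $(k/\Lambda)^{1/\beta}$ from $x$ for the nonnegative function $\mathcal B_i(\cdot,\tilde x)$. For large enough $\Lambda$, the step stays in the neighborhood of $\mathcal X$. It lowers the function by at least $\frac\beta{1+\beta}k(k/\Lambda)^{1/\beta}$, which gives (15).

**Lemma 5.** *In cases (F), (G) and (H), $\|\mu[t]-S_tv\|^2\le CS_t$ and $\|z_i[t]-\bar x[t]\|\le C\delta_t$.*

*Proof.* Let $E_t=D_t(x^*,S_tv)$. We apply (13) at $(x^*,S_tv)$ and use $\mathcal L(x^*,\mu)\le F^*$.

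In case (F), we get $E_{t+1}\le E_t+C\alpha+C\alpha^2m_t^2$. So $\hat E_t=\max_{s\le t}E_s$ satisfies $\hat E_{t+1}\le(1+C\alpha^2)\hat E_t+C\alpha$.

In case (G), Lemma 1 and (2) give $\sum_i\ell_i(z_i,Sv)\ge-C-CS\varepsilon$. Since $J\le CS$, we get $E_{t+1}\le E_t+C\alpha(1+\eta)$.

In case (H), $R=0$ for large $t$. With $Y=S\sum_ih_i(z_i)\ge0$ we have $\sum_i\ell_i(z_i,Sv)\ge Y-C$. By (14) and (15) with $\tilde x=x^*$, also $J\le C(\sqrt{E_t}+B\sqrt{1+Y})$. For large $t$ this yields
$$\begin{aligned}E_{t+1}&\le(1+C\alpha^2)E_t+C\alpha-2\alpha Y+C\alpha\eta(1+Y)+C\alpha\delta\sqrt{E_t}\\&\le(1+C\alpha^2+C\alpha\delta^2)E_t+C\alpha.\end{aligned}$$
Here $\alpha_t\delta_t^2\le\eta_t^2\alpha_t/S_t\le\eta_t^2/t$ is summable.

Since $\sum_t\alpha_t^2<\infty$, all three cases give $E_t\le CS_t$. The second claim now follows from Lemma 1. ∎

**Proposition 1.** *In cases (F), (G) and (H), there is $\Delta_0\in(0,1]$ with the following property. Fix $K>0$. For all large $t$ and all $\nu\ge0$ with $\Delta(\nu)\le\Delta_0$ and $\|\nu-S_tv\|\le K\sqrt{S_t}$, the point $\xi=\xi(\nu)$ satisfies*
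$$D_{t+1}(\xi,\nu+\alpha v)\le D_t(\xi,\nu)-\alpha\big(\Gamma_\nu(\bar x)-2\Gamma_\nu(\xi)+2\langle\nu-\mu,g(\xi)-v\rangle\big)+C\alpha\eta.$$
*The constant and the starting time may depend on $K$, but not on $\nu$.*

*Proof.* We first show that
$$J+\sum_i\|\nabla\ell_i(\bar x,\nu)\|\le CB\sqrt{1+\Gamma_\nu(\bar x)}.\tag{16}$$
In cases (F) and (G), this holds because $\|\mu\|,\|\nu\|\le CB$.

In case (H), we have $\nu\ge Sv/2$ componentwise for large $t$. By optimality of $x_\nu$, the gap $\Gamma_\nu(x)$ is at least the Bregman divergence of $\mathcal L(\cdot,\nu)$ between $x$ and $x_\nu$. Hence $\Gamma_\nu(x)\ge\frac S2\mathcal B_i(x,x_\nu)$. Apply this and (15) at $x=\bar x$ and at $x=x^*$, where $\Gamma_\nu(x^*)\le1$. We obtain
$$S\|\nabla h_i(\bar x)\|\le CB\sqrt{1+\Gamma_\nu(\bar x)}.$$
Moreover, $S\|\nabla h_i(z_i)-\nabla h_i(\bar x)\|\le CS\delta^\beta=CB(B\delta)^\beta\le CB$. Together with (14) and Lemma 5, this proves (16).

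Next, $R\le C\alpha^2B^2\le C\alpha\eta$ in cases (F) and (G). In case (H), use Lemma 3a) to choose $\Delta_0$ so that $\rho(\xi)\ge\rho(x^*)/2$. Then $R=0$ for large $t$.

By convexity, $\ell_i(z_i,\nu)\ge\ell_i(\bar x,\nu)-C\delta\|\nabla\ell_i(\bar x,\nu)\|$. So (13) and (16) give
$$D_{t+1}(\xi,\nu+\alpha v)\le D_t(\xi,\nu)-2\alpha\big(\mathcal L(\bar x,\nu)-\mathcal L(\xi,\mu)\big)+C\alpha\eta(1+\Gamma_\nu(\bar x)).$$
The difference of Lagrangians equals $\Gamma_\nu(\bar x)-\Gamma_\nu(\xi)+\langle\nu-\mu,g(\xi)-v\rangle$. The claim follows once $C\eta_t\le1$. ∎

We can now match the lower bounds.

**Theorem 2.** *Under Assumptions 1–3, every run of (3) succeeds in each of the following cases.*

*a) The problem is feasible and $\gamma>1/2$.*

*b) The problem is arbitrary and $\gamma>2/3$.*

*c) The problem is interior and $\beta$-smooth, and $\gamma>\frac{2+\beta}{3+2\beta}$. If $\operatorname{rank}P=1$, then $\gamma>\frac2{3+\beta}$ suffices.*

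*d) The problem is interior and affine, and $\gamma>1/2$.*

*Proof.* By Lemma 1, it suffices to show $\bar x[t]\to x^*$.

**Parts a)–c).** For a final time $T$ and $t\le T$, set
$$\tau_*=\max\Big\{c,\ \frac{8(n+2n^2L^2)}\sigma,\ 3\theta+\frac{16n^2}{\theta\sigma^2}\Big\},\qquad\tau_t=\tau_*+S_T-S_t,$$
$$M_t=\min_{\nu\ge0}\Big\{\Delta(\nu)+\frac{D_t(\xi(\nu),\nu)}{2\tau_t}\Big\}.$$
The minimum exists by continuity and coercivity. Lemma 3a) gives $\|\bar x[T]-x^*\|^2\le(4\tau_*/n+4/\sigma)M_T$. We show that $M_T\to0$ as $T\to\infty$.

*One step.* Let $\nu$ attain $M_t$, where $t<T$, and suppose that Proposition 1 applies to it. Write $\xi=\xi(\nu)$, $H=H(\nu)$, $a=\|\bar x-\xi\|$ and $b=\|\mu-\nu\|$.

Replacing $\nu$ by $\nu_s=\nu+s(\mu-\nu)$ raises $\Delta$ by at most $s\langle\nu-\mu,g(x_{\nu_s})-v\rangle$. The new value of $D_t$ is at most $n(a+sLb)^2+(1-s)^2b^2$. Minimality and $s\downarrow0$ give
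$$\langle\nu-\mu,g(x_\nu)-v\rangle\ge(b^2-nLab)/\tau_t.$$
Lemma 3b) and the choice of $\theta$ give $\|g(\xi)-g(x_\nu)\|\le\sqrt H/2$. By Young's inequality,
$$\langle\nu-\mu,g(\xi)-v\rangle\ge\frac{b^2}{2\tau_t}-\frac{n^2L^2a^2}{\tau_t}-\frac{\tau_tH}4.$$
Lemma 3b) and (10) also give $\Gamma_\nu(\bar x)-2\Gamma_\nu(\xi)\ge\sigma a^2/4-3\theta H/2$.

Put $\nu^+=\nu+\alpha v$ and $\xi^+=\xi(\nu^+)$. By Lemmas 1 and 3c), replacing $\xi$ by $\xi^+$ raises $D_{t+1}$ by at most
$$2n\alpha a\sqrt{\frac H{\theta\sigma}}+C\alpha\varepsilon\le\alpha\Big(\frac{\sigma a^2}8+\frac{8n^2H}{\theta\sigma^2}\Big)+C\alpha\eta.$$
Combining these estimates with Proposition 1 and $\tau_t\ge\tau_*$, we obtain
$$\begin{aligned}D_{t+1}(\xi^+,\nu^+)&\le D_t(\xi,\nu)-\alpha\Big(\frac\sigma8-\frac{2n^2L^2}{\tau_t}\Big)a^2-\frac{\alpha b^2}{\tau_t}+\alpha\Big(\frac{\tau_t+3\theta}2+\frac{8n^2}{\theta\sigma^2}\Big)H+C\alpha\eta\\&\le\Big(1-\frac\alpha{\tau_t}\Big)D_t(\xi,\nu)+\alpha\tau_tH+C\alpha\eta.\end{aligned}$$
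Now $1-\alpha/\tau_t=\tau_{t+1}/\tau_t\ge1/2$. Divide by $2\tau_{t+1}$ and add $\Delta(\nu^+)\le\Delta(\nu)-\alpha H+C\alpha^2$. The terms containing $H$ have nonpositive sum, so
$$M_{t+1}\le M_t+C\alpha_t^2+C\eta_t\,\alpha_t/\tau_t.\tag{17}$$

*Summation.* Fix $0<\zeta<\Delta_0/3$ and choose $\nu^0\ge0$ with $\Delta(\nu^0)\le\zeta$. For $q\in(0,1/2)$, let $t_0$ be the first time with $S_{t_0}\ge qS_T$. As $T\to\infty$, we have $t_0\to\infty$ and $S_{t_0}/S_T\to q$. Testing $\nu=\nu^0+S_{t_0}v$ and using Lemma 5 gives $M_{t_0}\le\zeta+Cq+o(1)$. Fix $q$ so small that $M_{t_0}\le2\zeta$ for large $T$.

If $t_0\le t<T$ and $M_t\le\Delta_0$, the minimizer satisfies $\Delta(\nu)\le\Delta_0$ and $\|\nu-\mu\|^2\le2(\tau_*+S_t/q)$. By Lemma 5, Proposition 1 applies with a $K$ independent of $T$, and so (17) holds. The errors in (17) sum to at most
$$C\sum_{t\ge t_0}\alpha_t^2+C\Big(\sup_{t\ge t_0}\eta_t\Big)\ln\Big(1+\frac{S_{t_0}}{q\tau_*}\Big).$$
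This tends to zero because $\eta_t$ decays polynomially. For large $T$, induction therefore gives $M_t\le3\zeta$ for all $t_0\le t\le T$. Since $\zeta$ was arbitrary, $M_T\to0$.

**Part d).** Write $g(x)=g(x^*)+A(x-x^*)$, and define
$$p(\mu)=\nabla F(x^*)+A^T\mu,\qquad\chi(\mu)=\langle\mu,v-g(x^*)\rangle\ge0.$$
The polyhedron $\mathcal M=\{\nu\ge0:p(\nu)=0,\ \chi(\nu)=0\}$ is nonempty, by the KKT conditions for the affine constraints $g\le v$ at the interior point $x^*$. It is invariant under adding $\alpha v$, since $A^Tv=0$ and $\chi(v)=0$. By Hoffman's theorem [15], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Thus
$$\operatorname{dist}(\mu,\mathcal M)\le C(\|p(\mu)\|+\chi(\mu))\qquad(\mu\ge0).\tag{18}$$

For $0<r\le\min\{1,\rho(x^*)/2\}$, set
$$\xi_t=x^*-\frac{r\,p(\mu[t])}{\max\{1,\|p(\mu[t])\|\}},\qquad V_t=\min_{\nu\in\mathcal M}D_t(\xi_t,\nu).$$
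Let $\nu$ attain the minimum, and write $p=p(\mu)$. The constants below do not depend on $r$.

We have $U=\sum_i\nabla F_i(z_i)+A^T\mu$ and $\|p\|\le C\min\{S,\sqrt{V_t}\}$. Hence $\alpha\|U\|^2\le C\varepsilon(1+\sqrt{V_t})$. For large $t$, we have $R=0$ in (12). As $g$ is affine, convexity of the $F_i$ and Lemma 1 then give
$$D_{t+1}(\xi_t,\nu+\alpha v)\le V_t-2\alpha\big(\mathcal L(\bar x,\nu)-\mathcal L(\xi_t,\mu)\big)+C\alpha\varepsilon(1+\sqrt{V_t}).$$
With $\Psi(s)=\min\{s,s^2\}$, strong convexity and differentiability at $x^*$ yield
$$\mathcal L(\bar x,\nu)\ge F^*+\tfrac\sigma2\|\bar x-x^*\|^2,\qquad\mathcal L(\xi_t,\mu)\le F^*-r\Psi(\|p\|)-\chi(\mu)+r\omega(r),$$
where $\omega(r)\to0$ as $r\to0$.

Since $\|\xi_{t+1}-\xi_t\|\le Cr\alpha$, moving the primal comparison point costs at most
$$Cr\alpha(\|\bar x-x^*\|+r+\varepsilon)\le\alpha\big(\tfrac\sigma2\|\bar x-x^*\|^2+Cr^2+C\varepsilon\big).$$
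By (18), one of $\|\bar x-x^*\|$, $\|p\|$ and $\chi(\mu)$ is at least $\sqrt{V_t}/C$. So there is $c_0>0$, independent of $r$, with
$$V_{t+1}\le V_t-\alpha r\big(c_0\Psi(\sqrt{V_t})-2\omega(r)-Cr\big)+C\alpha\varepsilon(1+\sqrt{V_t}).$$

Given $\zeta\in(0,1)$, choose $r\le\zeta$ with $2\omega(r)+Cr\le c_0\zeta^2/4$. If $V_t\ge\zeta^2$, then $1+\sqrt{V_t}\le2\Psi(\sqrt{V_t})/\zeta^2$, and for large $t$ the value $V_t$ decreases by at least $\alpha_trc_0\zeta^2/2$. Otherwise it increases by at most $C\alpha_t$. Hence $\limsup V_t\le\zeta^2$, and $\limsup\|\bar x[t]-x^*\|\le2\zeta$. ∎

**Remark 2.** In every successful run, the multiplier update gives $\mu_i[t]/S_t\to[g_i(x^*)]_+=v_i$. Each agent thus learns, in the limit, how far its own constraints must be relaxed.

## VI. Application to Economic Dispatch

Consider the dispatch problem of [1]. Generator $i$ has a strongly convex quadratic cost in its output $p_i$ and private limits $0\le p_{i,\min}\le p_{i,\max}$. The global set is $\{p\ge0:\sum_ip_i=D\}$.

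If the demand can be met, Theorem 2a) gives convergence for all $\gamma\in(1/2,1]$, and no generator needs a multiplier bound.

Suppose instead that there is a shortfall $W=D-\sum_ip_{i,\max}>0$. Every dispatch then satisfies $\sum_i[p_i-p_{i,\max}]_+\ge W$. By the Cauchy–Schwarz inequality, the unique point of least violation is
$$p_i^*=p_{i,\max}+W/n.$$
All its entries are positive, so Theorem 2d) again gives convergence for all $\gamma\in(1/2,1]$. By Remark 2, each generator recovers $W/n$ from its own multiplier.

The step-size $15/(t+1)^{0.6}$, which is that of [1] up to indexing, therefore remains valid for this overloaded problem. It is not valid for smooth curved constraints in general. By Theorem 1b) with $\beta=1$, every network with $\operatorname{rank}P\ge2$ admits a two-dimensional interior problem on which it fails from every initial state.

## VII. Conclusion

For feasible problems, the primal convergence result of [1] holds over its whole range of power-law step-sizes without multiplier bounds, and even if no multipliers exist. For conflicting constraints, the valid range can shrink. We determined its boundary in terms of constraint smoothness, the position of the solution in the global set, and the rank of the communication matrix.

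The critical values $1/2$ and $\frac{2+\beta}{3+2\beta}$ themselves fail. We have not decided the endpoint $\gamma=2/3$, or the endpoint $\gamma=\frac2{3+\beta}$ for rank-one networks with $\beta<1$. The lower bounds concern the updates (3), and other distributed methods may avoid them.
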